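# A Dichotomy for Data-Driven Control of Linear Parameter-Varying Systems under Worst-Case Measurement Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for control from noisy data usually need either a small noise level or a statistical noise model. We determine when neither is needed for discrete-time affine *linear parameter-varying* (LPV) systems whose state is measured with arbitrary bounded errors. We assume that there is no process disturbance and that the scheduling is known exactly and can be chosen freely. For almost every plant, the answer depends on whether some Floquet multiplier is inside the unit circle for one periodic schedule and outside it for another.

If there is no such *crossing*, no experiment with a given input bound reduces the worst-case uncertainty below a fixed multiple of the noise bound. If there is one, a single plant-independent open-loop experiment with bounded inputs shrinks the set of consistent plants exponentially fast, at every noise level. The state grows during this experiment. For polytopic scheduling sets, a semi-definite program of size independent of the data length then recovers the stability and $\ell_2$-gain guarantees of the noise-free design of Verhoek, Tóth and Abbas. Given a coarse model and a fixed, sufficiently large signal-to-noise ratio, exponential convergence also holds with *all signals bounded*, up to an unavoidable change of state coordinates. All constants depend on the plant.

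## 1 Introduction

Direct data-driven control aims to turn a measured trajectory into a controller with guarantees. For affine LPV systems, Verhoek, Tóth and Abbas [1] achieved this for exact state measurements by means of *semi-definite programs* (SDPs). They also considered measurement errors that do not enter the dynamics, the *output-error* setting, by extending an argument of De Persis and Tesi [2]. The resulting condition requires a high *signal-to-noise ratio* (SNR), and its size grows with the data length. In their example it covers a relative noise power of $6\cdot10^{-5}$, whereas the actual value is $0.22$. This raises the question of how much of the limitation is due to the method and how much to the data.

Existing results suggest that worst-case noise always leaves an error floor. This is classical for *linear time-invariant* (LTI) systems [3]. Under bounded process noise, a universal experiment for exact LTI identification exists only for a discrete set of candidates [4], and bounded experiments for scalar stabilization have finite noise ceilings [5]. Set-membership estimates can converge when the noise is random and comes close to its bound [6], but a worst-case sequence need not do so. Among synthesis methods, [7] treats LPV systems with process noise. The conditions of [8] for LTI systems with measurement errors discard the fact that each error appears in two consecutive transitions. The sum-of-squares conditions of [9] retain this structure for a given data set.

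We show that, for LPV systems, this structure can remove the floor entirely, and we characterize when it does. Our contributions hold for almost every plant, with free scheduling and without process noise.

- **C1:** Without a crossing, there is an error floor for every experiment with a given input bound. For an unstable plant, stabilization cannot be certified above a finite noise level (Theorem 1).
- **C2:** With a crossing, one fixed open-loop experiment, during which the state grows, gives an exponentially small and computable error bound at every noise level. No rate faster than exponential is possible. Random excitation also gives convergence (Theorem 2).
- **C3:** With a crossing and a coarse model, a feedback experiment keeps all signals below a fixed multiple of the noise bound and still determines the plant exponentially fast, up to a change of coordinates (Theorem 3).
- **C4:** With a crossing and a polytopic scheduling set, the noise-free stability and $\ell_2$-gain guarantees of [1] are recovered from a number of samples that is logarithmic in the noise bound (Theorem 4).

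A constant state matrix has no crossing, so the mechanism behind C2–C4 is specific to parameter variation.

Several tools come from dynamical systems. The link between a change in the number of unstable directions and decaying adjoint solutions goes back to Palmer [10]. Hung [11] observed that a few segments of an orbit of a structurally unstable system can be extremely informative about its parameters. Lemma 3 below is a variant, allowing singular matrices and a continuum of them, of the hyperbolicity criteria of Bochi and Gourmelon [12] and Kassel and Potrie [13]. Its first step is an estimate of the type found in [14, 15]. To our knowledge, the dichotomy and the convergence results are new.

Section 2 states the problem, and Section 3 introduces the two classes of plants. Sections 4–7 establish C1–C4. Examples and conclusions follow in Sections 8 and 9. Two proofs are deferred to the appendix.

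#### Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$. The singular values of $M\in\mathbb R^{n\times n}$ are $\sigma_1(M)\ge\dots\ge\sigma_n(M)$, and the moduli of its eigenvalues are $\mu_1(M)\ge\dots\ge\mu_n(M)$. Its $i$-th exterior power $\wedge^iM$ has norm $\sigma_1\cdots\sigma_i$ and spectral radius $\mu_1\cdots\mu_i$. The symbols $\otimes$, $\dagger$ and $\operatorname{col}$ denote the Kronecker product, the pseudo-inverse and vertical stacking. Positive constants $c,C$ may change from line to line. They never depend on the data length, the noise, the noise bound or the initial state.

## 2 Problem setting

Let $\mathbb P\subset\mathbb R^{n_{\rm p}}$, $n_{\rm p}\ge1$, be compact and convex with nonempty interior. Put $q=1+n_{\rm p}$, $\bar p=\operatorname{col}(1,p)$ and $\kappa=\max_{p\in\mathbb P}\|\bar p\|$. Consider

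$$
x_{k+1}=A(p_k)x_k+B(p_k)u_k,\qquad z_k=x_k+\varepsilon_k,\qquad \|\varepsilon_k\|\le\delta, \tag{1}
$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $p_k\in\mathbb P$ and

$$
A(p)=\mathcal A(\bar p\otimes I_n),\quad B(p)=\mathcal B(\bar p\otimes I_m),\quad 
\mathcal A=[A_0\ \cdots\ A_{n_{\rm p}}],\quad \mathcal B=[B_0\ \cdots\ B_{n_{\rm p}}].
$$

We identify the plant with $\Theta=[\mathcal A\ \ \mathcal B]$. Then $x_{k+1}=\Theta\, g(p_k,x_k,u_k)$, where $g(p,x,u)=\operatorname{col}(\bar p\otimes x,\bar p\otimes u)$. Nothing is known about the noise except the bound $\delta>0$.

A *record* of length $N$ consists of $(u_k,p_k)_{k=0}^{N-1}$ and $(z_k)_{k=0}^N$. Its information about the plant is the *consistency set*

$$
\Sigma_N=\{\Theta' : \Theta'\text{ has a state trajectory }x'\text{ under }(u,p)\text{ with }\|z_k-x_k'\|\le\delta\text{ for }0\le k\le N\}.
$$

For invertible $S$, let $S\cdot\Theta$ be the plant with coefficients $SA_iS^{-1}$ and $SB_i$. It has the trajectory $Sx$. Hence, if $\|x_k\|\le\bar x$ and $\|\varepsilon_k\|\le\delta/2$ for all $k$, then

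$$
S\cdot\Theta\in\Sigma_N\quad\text{whenever}\quad\|S-I\|\le\delta/(2\bar x). \tag{2}
$$

Convergence of $\Sigma_N$ in the worst case therefore requires either growing states or that we disregard this sensor-gain ambiguity. For the latter purpose, define

$$
d(\Theta',\Theta)=\min_{\|S-I\|\le1/2}\|\Theta'-S\cdot\Theta\|.
$$

#### Problem statement

For which plants can an experiment with bounded inputs make $\Sigma_N$ converge for every admissible noise sequence, and at what rate? For which plants can a stabilizing controller be certified at every noise level?

## 3 Two classes of LPV plants

### 3.1 Crossings and regular plants

A *word* is a finite sequence $v=(p_0,\dots,p_{L-1})$ of *letters* in $\mathbb P$. Its length is $|v|=L$ and its transition matrix is $\Phi(v)=A(p_{L-1})\cdots A(p_0)$. We write $vw$ for $v$ followed by $w$, and $w^T$ for $T$ copies of $w$. Along a given schedule, $\Phi(b,a)=A(p_{b-1})\cdots A(p_a)$.

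The eigenvalues of $\Phi(v)$ are the Floquet multipliers of the periodic schedule $vvv\cdots$. Taking extrema over nonempty words, let

$$
\chi_i^-=\inf_v\mu_i(\Phi(v))^{1/|v|},\qquad \chi_i^+=\sup_v\mu_i(\Phi(v))^{1/|v|}.
$$

**Definition 1 (Crossing).** The plant has a *crossing* if $\chi_i^-<1<\chi_i^+$ for some $i$. Equivalently, there are words $w_-,w_+$ with

$$
\mu_i(\Phi(w_-))<1<\mu_i(\Phi(w_+)). \tag{3}
$$

For instance, there is a crossing if one frozen matrix $A(p)$ is Schur and another has spectral radius above one. There is none if all $A(p)$ are strict contractions, or if all are strict expansions. Thus both classes contain open sets of plants.

**Condition 1 (Regularity).** The plant is *regular* if:

- (a) no nonzero polynomial on $\mathbb R^{n\times n}$ vanishes at $\Phi(v)$ for all nonempty words $v$;
- (b) $\mathcal B\ne0$;
- (c) there is a crossing, or none of the numbers $\chi_i^\pm$ equals one.

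**Lemma 1 (Genericity).** *Lebesgue-almost every plant is regular.*

The proof is in Appendix A.1. Note that (a) implies $\det A(p)\not\equiv0$.

Fix a countable dense set $\mathbb P_0\subset\mathbb P$. By continuity, (a) remains true for words with letters in $\mathbb P_0$, and the words in (3) can be chosen with letters in $\mathbb P_0$.

### 3.2 Localized costates

A *costate* along a schedule is a solution of $\lambda_k=A(p_k)^\top\lambda_{k+1}$. Every costate and every trajectory satisfy

$$
\sum_{k=a}^{b-1}\lambda_{k+1}^\top B(p_k)u_k=\lambda_b^\top x_b-\lambda_a^\top x_a. \tag{4}
$$

If $\lambda$ is of order one in the middle of the interval and very small at both ends, then (4) is an equation for the plant on which measurement errors have almost no effect. A crossing provides such costates in every direction.

**Lemma 2 (Localized costates).** *Let $\Theta$ be regular and let $w_\pm$ satisfy (3). Let $v$ be a word of length $L$ with $\Phi(v)$ invertible, and let $0\ne e\in\mathbb R^n$. There are words $v',v''$ with letters in $\mathbb P_0$ such that the schedule*

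$$
\cdots w_-w_-\,v'\,v\,v''\,w_+w_+\cdots, \tag{5}
$$

*in which $v$ occupies the times $0,\dots,L-1$, has a costate with $\lambda_L^\top e=1$ and the following property. It extends to a real-analytic family $\lambda(\Psi)$ of costates of the plants $\Psi$ near $\Theta$, and $\lambda_k(\Psi)$ and its first two derivatives in $\Psi$ are bounded by $C\mathrm e^{-c|k|}$.*

We call (5) a *junction*.

*Proof.* Put $M_\pm=\Phi(w_\pm)$. Let $E_-$ be the spectral subspace of $M_-$ for the eigenvalues of modulus at least one. Let $E_+$ be that of $M_+$ for the eigenvalues of modulus at most one. By (3),

$$
\dim E_-+\dim E_+\le(i-1)+(n-i)=n-1 .
$$

Hence the pairs of invertible matrices $(M',M'')$ for which the sum

$$
M''\Phi(v)M'E_-+E_++\mathbb R M''e
$$

is direct form a nonempty Zariski-open set. By Condition 1(a), applied to each variable in turn, this set contains a pair $(\Phi(v'),\Phi(v''))$.

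Choose $\xi$ orthogonal to the first two summands with $\xi^\top M''e=1$. Assign the value $\xi$ to the costate at the end of $v''$, and propagate it backward. Then $\lambda_L^\top e=1$. At the start of $v'$ the costate lies in $E_-^\perp$, the spectral subspace of $M_-^\top$ for moduli below one. It therefore decays exponentially in the past.

Likewise, $\xi$ lies in $E_+^\perp$, the spectral subspace of $M_+^\top$ for moduli above one. After $t$ copies of $w_+$, assign the value $(M_+^\top|_{E_+^\perp})^{-t}\xi$, and fill in the intermediate times by backward recursion. This gives exponential decay in the future.

For the extension, choose $\theta<1$ such that $M_-$ has no eigenvalue with modulus in $[\theta,1)$ and $M_+$ has none with modulus in $(1,1/\theta]$. The Riesz projections for the circles of radii $\theta$ and $1/\theta$ continue $E_\pm$ holomorphically to complex $\Psi$ near $\Theta$. The sum above stays direct, so the linear equations for $\xi$ have constant rank. They have a holomorphic solution through $\xi$ that is real for real $\Psi$.

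Contour integration over the two circles bounds the matrix powers in the construction by $C\theta^t$, uniformly in $\Psi$. Cauchy's estimates give the bounds on the derivatives in a smaller neighborhood. ∎

## 4 The error floor for plants without a crossing

In the absence of a crossing, every bounded forcing has a bounded response, even if the plant is unstable.

**Lemma 3 (Shadowing).** *Let $\Theta$ be regular without a crossing. There is $\Gamma>0$ such that, for every $N$, every schedule and all $f_0,\dots,f_{N-1}$, the equation $e_{k+1}=A(p_k)e_k+f_k$ has a solution with $\max_k\|e_k\|\le\Gamma\max_k\|f_k\|$.*

The proof is in Appendix A.2. The lemma says that measurement noise of amplitude $\delta$ can imitate every process disturbance of amplitude $\delta/\Gamma$. In particular, it can imitate a change of the input matrix.

**Theorem 1 (Error floor).** *Let $\Theta$ be regular without a crossing. There is $\beta>0$ such that every record with $\|u_k\|\le\bar u$ and $\|\varepsilon_k\|\le\delta/2$, of any length and obtained with or without feedback, satisfies*

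$$
[\mathcal A\ \ \mathcal B+\Delta]\in\Sigma_N\qquad\text{for all }\|\Delta\|\le\beta\delta/\bar u . \tag{6}
$$

*Consequently:*

1. *$\sup_{\Theta'\in\Sigma_N}d(\Theta',\Theta)$ is at least a positive number that depends only on $\Theta$ and $\delta/\bar u$.*
2. *If the plant is not asymptotically stable under $u=0$, and $\delta\ge\bar u\|\mathcal B\|/\beta$, then no controller stabilizes all plants in $\Sigma_N$.*

*Proof.* Take $\beta=1/(2\kappa\Gamma)$ and apply Lemma 3 with $f_k=\Delta(\bar p_k\otimes u_k)$. Then $\|e_k\|\le\delta/2$, and $x+e$ is a trajectory of $[\mathcal A\ \ \mathcal B+\Delta]$ within $\delta$ of $z$. This proves (6).

For claim 1, fix $\Delta$ of norm $\beta\delta/\bar u$ that is not a multiple of $\mathcal B$. This is possible because $q\ge2$. If $S\cdot\Theta=[\mathcal A\ \ \mathcal B+\Delta]$, then $S$ commutes with every $\Phi(v)$. By Condition 1(a), $S$ is scalar, which contradicts the choice of $\Delta$. The minimum defining $d$ is therefore positive.

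For claim 2, take $\Delta=-\mathcal B$. No controller stabilizes $[\mathcal A\ \ 0]$. ∎

## 5 Removing the noise with an open-loop experiment

Throughout this section the inputs are normalized so that $\|u_k\|\le1$.

### 5.1 A data-based enclosure of the consistency set

We first compute a ball containing $\Sigma_N$, using only the record and $\delta$. Let $G$ have the columns $g(p_k,z_k,u_k)$ for $0\le k<N$, and let $Z_+=[z_1\ \cdots\ z_N]$.

*Step 1.* With $H_k$ denoting the rows of $H\in\mathbb R^{N\times qn}$, solve

$$
h=\min_H\Big\{\sum_k\|H_k\| : GH=\operatorname{col}(I_{qn},0)\Big\}. \tag{7}
$$

If $\kappa\delta h<1$, use a minimizer to define

$$
\hat{\mathcal A}=Z_+H,\qquad r_A=\frac{\delta h(1+\kappa\|\hat{\mathcal A}\|)}{1-\kappa\delta h}.
$$

*Step 2.* For $\lambda_1,\dots,\lambda_N\in\mathbb R^n$ and $\lambda_0=0$, define the norm

$$
J(\lambda)=\delta\Big(\|\lambda_N\|+\sum_{k=0}^{N-1}\|\lambda_k-\hat A(p_k)^\top\lambda_{k+1}\|\Big)+\kappa r_A\sum_{k=0}^{N-1}\|\lambda_{k+1}\|(\|z_k\|+\delta).
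$$

For each standard basis matrix $E$ of $\mathbb R^{n\times qm}$, solve

$$
J_E=\min_\lambda\Big\{J(\lambda):\sum_{k=0}^{N-1}\lambda_{k+1}(\bar p_k\otimes u_k)^\top=E\Big\}. \tag{8}
$$

Use a minimizer to define the entry $\langle\hat{\mathcal B},E\rangle=\sum_k\lambda_{k+1}^\top(z_{k+1}-\hat A(p_k)z_k)$.

Finally, put $\hat\Theta=[\hat{\mathcal A}\ \ \hat{\mathcal B}]$ and $r_N=r_A+\sum_EJ_E$. If a program is infeasible or $\kappa\delta h\ge1$, put $r_N=\infty$. Both (7) and (8) are second-order cone programs of size linear in $N$.

**Proposition 1 (Enclosure).** *If $r_N<\infty$, then every $\Theta'\in\Sigma_N$ satisfies $\|\mathcal A'-\hat{\mathcal A}\|\le r_A$ and $\|\Theta'-\hat\Theta\|\le r_N$. Moreover, $r_A\le C\delta h$ whenever $\kappa\delta h\le1/2$.*

*Proof.* Let $x'$ be the trajectory of $\Theta'$, and put $\varepsilon'=z-x'$. The columns of $Z_+-\Theta'G$ are $\varepsilon'_{k+1}-A'(p_k)\varepsilon'_k$. Multiplication by $H$ gives

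$$
\|\hat{\mathcal A}-\mathcal A'\|\le\delta h(1+\kappa\|\mathcal A'\|).
$$

Substituting $\|\mathcal A'\|\le\|\hat{\mathcal A}\|+\|\hat{\mathcal A}-\mathcal A'\|$ gives the first bound. Taking $\Theta'=\Theta$ shows that $\|\hat{\mathcal A}\|\le C$ when $\kappa\delta h\le1/2$, which gives the last bound. Next,

$$
z_{k+1}-\hat A(p_k)z_k=B'(p_k)u_k+(A'-\hat A)(p_k)x'_k+\varepsilon'_{k+1}-\hat A(p_k)\varepsilon'_k .
$$

Multiply by $\lambda_{k+1}^\top$, sum over $k$, and collect the coefficient of each $\varepsilon'_k$. The first term sums to $\langle\mathcal B',E\rangle$. The remaining terms sum to at most $J(\lambda)$ in absolute value. Hence $|\langle\hat{\mathcal B}-\mathcal B',E\rangle|\le J_E$. ∎

### 5.2 One experiment for all regular plants with a crossing

A *piece* is a finite sequence of pairs $(u,p)$ with $\|u\|\le1$ and $p\in\mathbb P$. It is *elementary* if each $u$ is zero or a standard basis vector and each $p$ lies in $\mathbb P_0$. A word is regarded as a piece with zero input.

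**Lemma 4 (Probe).** *For a regular plant there are an elementary piece $\pi$ and a neighborhood of $\pi$ with the following property. If the record contains a piece from this neighborhood that starts in a state of norm $X\ge C(1+\delta)$, then $G$ has full row rank and $h\le C/X$.*

*Proof.* Choose $q$ affinely independent letters in $\mathbb P_0$ at which $A(p)$ is invertible. Begin $\pi$ with the $qm$ pairs formed by these letters and the standard basis inputs. Their vectors $\bar p\otimes u$ form a basis of $\mathbb R^{qm}$.

Continue with zero inputs. Suppose that the matrices $\bar p_k\otimes\Phi(k,0)$ at the zero-input times chosen so far do not span $\mathbb R^{qn\times n}$. Let $\varphi\ne0$ be a linear functional that annihilates them, and let $\Phi_0$ be the invertible transition matrix of the piece so far. The polynomial

$$
(p,M)\mapsto\varphi(\bar p\otimes M\Phi_0)\,\det M\,\det A(p)
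$$

is nonzero. It is therefore nonzero at some $p\in\mathbb P_0$ and $M=\Phi(w)$, where $w$ has letters in $\mathbb P_0$. Appending $w$ and then $p$ enlarges the span and preserves invertibility. After finitely many steps the span is the whole space.

For every unit vector $y$, the matrix $G_y$ with columns $g(p_k,\Phi(k,0)y,u_k)$ now has full row rank. By compactness, its smallest singular value is at least $c$, uniformly in $y$ and over all pieces near $\pi$.

If the piece starts at $Xy$, then $z_k=X\Phi(k,0)y+O(1+\delta)$ along it. Let $\tilde G$ consist of the corresponding columns of $\operatorname{blkdiag}(I_{qn}/X,I_{qm})\,G$. Then $\tilde G=G_y+O((1+\delta)/X)$, so $\tilde G$ has a bounded right inverse. The matrix $\tilde G^\dagger\operatorname{col}(I_{qn}/X,0)$, padded with zero rows, is feasible for (7) and has cost at most $C/X$. ∎

We now define an experiment that depends only on $m$ and $\mathbb P$. Enumerate all quadruples $(\pi,\omega_-,\omega_0,\omega_+)$ of nonempty elementary pieces. The *instances* of a quadruple are the pieces $\pi\,\omega_-^T\,\omega_0\,\omega_+^T\,\pi$ with $T\ge1$.

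The *universal experiment* consists of stages $s=1,2,\dots$ of lengths $2^s$. For each $l\le s$, stage $s$ contains the longest instance of the $l$-th quadruple of length at most $2^{s-l}$, if there is one. The rest of the stage is filled with a fixed pair $(0,p)$.

**Theorem 2 (Convergence at every noise level).** *Let $\Theta$ be regular with a crossing. The following hold for every $\delta>0$, every initial state and every admissible noise sequence.*

1. *Under the universal experiment,*

$$
r_N\le C\delta(1+\delta+\|x_0\|)\,\mathrm e^{-cN}\qquad\text{for all }N\ge C\log(2+\delta). \tag{9}
$$

2. *If every piece is approximated arbitrarily well by windows of $(u,p)$, then $r_N\to0$. This hypothesis holds almost surely for independent, identically distributed pairs $(u_k,p_k)$ with support $\{\|u\|\le1\}\times\mathbb P$.*

*Proof.* Take $w_\pm$ with letters in $\mathbb P_0$. Consider one of the first $qm$ pairs $(u,p)$ of the probe. Apply Lemma 2 $n$ times to the one-letter word $v=(p)$, each time choosing $e$ orthogonal to the values $\lambda_1$ already obtained. This gives $n$ junctions whose values $\lambda_1$ form a basis of $\mathbb R^n$. In each junction, apply $u$ at time $0$ and zero input elsewhere.

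Doing this for all $qm$ pairs gives junctions $\nu=1,\dots,nqm$ whose matrices

$$
\Lambda_\nu=\sum_k\lambda^\nu_{k+1}(\bar p_k\otimes u_k)^\top=\lambda_1^\nu(\bar p\otimes u)^\top
$$

form a basis of $\mathbb R^{n\times qm}$. Since $\mathcal B\ne0$, we may assume $\langle\mathcal B,\Lambda_1\rangle\ne0$. Let $\Pi_\nu(T)$ be junction $\nu$, truncated to $T$ copies of each of $w_\pm$, with the probe $\pi$ attached at both ends.

*Estimate for $\mathcal A$.* Suppose that the record contains $\Pi_1(T)$. Let $a$ be the time at which its first probe ends and $b$ the time at which its second probe starts. By (4),

$$
|\langle\mathcal B,\Lambda_1\rangle|\le C\mathrm e^{-cT}\max(\|x_a\|,\|x_b\|).
$$

The probe has fixed length. Hence, for large $T$, one of the two probes starts in a state of norm at least $\mathrm e^{cT}/C$. Lemma 4 and Proposition 1 give

$$
r_A\le C\delta\,\mathrm e^{-cT}\qquad\text{if }T\ge C\log(2+\delta). \tag{10}
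$$

*Estimate for $\mathcal B$.* Suppose that, for every $\nu$, the record contains $\Pi_\nu(T_\nu)$ with $T_\nu\ge T$, and that the states during these pieces have norm at most $X_1$. Keep $\lambda^\nu_{k+1}$ for the times $k$ between the two probes, and set it to zero elsewhere. This sequence satisfies the constraint of (8) with $\Lambda_\nu$ in place of $E$, and $\sum_k\|\lambda^\nu_k\|\le C$.

It violates the costate equation of the true plant only at the two ends, by at most $C\mathrm e^{-cT}$. Replacing $A$ by $\hat A$ adds at most $Cr_A$ to the total violation. Each $E$ is a fixed linear combination of the $\Lambda_\nu$, and $J$ is a norm. Therefore

$$
\sum_EJ_E\le C\delta\,\mathrm e^{-cT}+Cr_A(\delta+X_1). \tag{11}
$$

*Claim 1.* The pieces $\Pi_\nu(T)$ are the instances of finitely many fixed quadruples. For all large $s$, stage $s$ thus contains each of them with some $T_\nu\ge c2^s$. Let $s$ be the last stage completed by time $N$, so that $2^s\ge N/4$. By (10), $r_A\le C\delta\exp(-c_12^s)$ for a constant $c_1>0$.

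Apply (11) to an earlier stage $s-s_0$. States grow at most exponentially, so

$$
X_1\le(1+\|x_0\|)\exp(C_12^{s-s_0})
$$

for a constant $C_1$. Fixing $s_0$ with $C_12^{-s_0}\le c_1/2$ yields (9).

*Claim 2.* For each fixed $T$, estimates (10) and (11) remain valid for pieces sufficiently close to the $\Pi_\nu(T)$, with constants independent of $T$. Indeed, use the costate of the perturbed schedule with the same terminal value. Its end values, the sum of its norms and its matrix $\Lambda_\nu$ depend continuously on the piece, and Lemma 4 holds in a neighborhood of $\pi$.

For every $T$, the record eventually contains such pieces. Thus $r_A\to0$. Keeping the pieces in (11) fixed as $N\to\infty$ gives $\limsup r_N\le C\delta\,\mathrm e^{-cT}$, and $T$ is arbitrary. The statement about random sequences follows from the Borel–Cantelli lemma, applied to disjoint windows and a countable base of open sets of pieces. ∎

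**Remark 1 (The rate cannot be faster than exponential).** Let $\alpha=\max_{\mathbb P}\|A(p)\|$. Changing $\mathcal B$ by $\Delta$, with the same initial state, changes the states up to time $N$ by at most $\kappa\|\Delta\|(1+\alpha)^N$. For any plant and any record with $\|u_k\|\le1$ and $\|\varepsilon_k\|\le\delta/2$, the diameter of $\Sigma_N$ is therefore at least $\delta(1+\alpha)^{-N}/\kappa$.

**Remark 2 (Consecutive transitions must be linked).** Suppose that $\delta\ge\kappa\|\mathcal B\|$ and that the noise happens to be zero. The plant $[\mathcal A\ \ 0]$ then explains each transition separately, with $\varepsilon'_k=0$ and $\varepsilon'_{k+1}=B(p_k)u_k$. A method that admits all such explanations cannot certify stabilization of an unstable plant, however long the record is.

## 6 Removing the noise with bounded signals

Theorem 2 lets the state grow, as (2) shows it must. We now prove that the ambiguity (2) is the only obstruction when all signals stay bounded at a sufficiently large fixed SNR. If feedback keeps the state bounded, the right-hand side of (4) is exponentially small. The exactly known *inputs* then satisfy almost exact equations. We first show that there are enough of these equations.

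### 6.1 The costate equations determine the plant locally

Let $\mathcal R(v)$ be the linear map from the inputs along $v$ to the final state, for zero initial state. Call $v$ *full* if $\Phi(v)$ is invertible and $\mathcal R(v)$ is onto.

**Lemma 5 (Full words).** *For a regular plant with a crossing, the words in (3) can be chosen full.*

*Proof.* Start with the empty word. Suppose that $\Phi(v)$ is invertible and $V=\operatorname{im}\mathcal R(v)\ne\mathbb R^n$. Choose $p$ with $A(p)$ invertible and $B(p)\neq0$, and take $0\ne b\in\operatorname{im}B(p)$. By Condition 1(a), there is $w$ with $\Phi(w)$ invertible and $A(p)^{-1}b\notin\Phi(w)V$. The image of $\mathcal R(vwp)$ contains $A(p)\Phi(w)V+\mathbb Rb$, so its dimension exceeds $\dim V$. Repeating this step gives a full word.

Appending a letter with $A(p)$ invertible preserves fullness. For every large $L$, the polynomial $\det\Phi(v)\det(\mathcal R(v)\mathcal R(v)^\top)$ is thus nonzero, and full words are dense in $\mathbb P^L$. Replace $w_\pm$ by high powers and perturb them slightly. ∎

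From now on $w_\pm$ are full. An *excursion* is a trajectory along a word $v$ with $\Phi(v)$ invertible that starts and ends at $x=0$. Its inputs may have any size. With $g_k=g(p_k,x_k,u_k)$, an excursion and a costate supplied by Lemma 2 for $v$ define the linear functional

$$
\Delta\mapsto\sum_{k=0}^{|v|-1}\lambda_{k+1}^\top\Delta g_k,\qquad\Delta\in\mathbb R^{n\times q(n+m)}. \tag{12}
$$

Let $\mathcal T$ be the image of the derivative of $S\mapsto S\cdot\Theta$ at $I$. It consists of the matrices with coefficients $SA_i-A_iS$ and $SB_i$, where $S\in\mathbb R^{n\times n}$.

**Lemma 6 (Rigidity).** *For a regular plant with a crossing, every $\Delta$ annihilated by all functionals (12) lies in $\mathcal T$.*

*Proof.* Let $\Delta_A(p)$ and $\Delta_B(p)$ be the affine matrix functions defined by $\Delta$. Along a full word $v$ of length $L$, consider

$$
x_{k+1}=\Theta g_k,\qquad e_{k+1}=A(p_k)e_k+\Delta g_k,\qquad x_0=e_0=0 .
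$$

If $x_L=0$, the trajectory is an excursion, and (12) telescopes to $\lambda_L^\top e_L$. If $e_L$ were nonzero, Lemma 2 would give a costate for which this value is one. Hence $x_L=0$ implies $e_L=0$. Since $\mathcal R(v)$ is onto, the subspace of reachable pairs $(x_L,e_L)$ is the graph of a matrix $S(v)$.

If $v$ and $w$ are full, then $vw$ is full. Applying zero input along $v$ shows that $S(vw)=S(w)$. If $A(p)$ is invertible, appending the letter $p$ gives

$$
S(vp)A(p)=A(p)S(v)+\Delta_A(p),\qquad S(vp)B(p)=\Delta_B(p). \tag{13}
$$

Let $v_1,v_2,w$ be full. Subtracting the first equations in (13) for $v_1$ and $v_2$, and iterating along $w$, yields

$$
\Phi(w)\big(S(v_1)-S(v_2)\big)=\big(S(v_1w)-S(v_2w)\big)\Phi(w)=0 .
$$

Thus $S(v)$ is a constant matrix $S$. Now (13) states that $\Delta_A(p)=SA(p)-A(p)S$ and $\Delta_B(p)=SB(p)$ on a dense subset of $\mathbb P$. Hence $\Delta\in\mathcal T$. ∎

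### 6.2 A feedback experiment at fixed SNR

**Theorem 3 (Exponential convergence with bounded signals).** *Let $\Theta^\circ$ be regular with a crossing. There are $\rho,c,C>0$ and positive integers $N_0,N_1$ with the following property. For every $\delta>0$ and every length $N=N_0+TN_1$, $T\ge1$, there is an experiment, consisting of a fixed schedule and a causal affine feedback from $z$ to $u$, such that*

$$
\max_k\|x_k\|+\max_k\|u_k\|\le C\delta,\qquad \sup_{\Theta'\in\Sigma_N}d(\Theta',\Theta)\le C\mathrm e^{-cN} \tag{14}
$$

*for every plant with $\|\Theta-\Theta^\circ\|\le\rho$, every $\|x_0\|\le\delta$ and every admissible noise sequence.*

*Proof.* Scaling all signals and $\delta$ by the same factor leaves $\Sigma_N$ unchanged. It therefore suffices to treat $\delta=\rho$. The constants below are independent of $T$ and of all sufficiently small $\rho$. We fix $\rho$ at the end.

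*The experiment.* Apply Lemma 6 to $\Theta^\circ$. By finite dimensionality, finitely many functionals (12), indexed by $\nu=1,\dots,D$, form a linear map $\mathcal J$ with $\ker\mathcal J\subset\mathcal T$. Let $\mathcal W$ be a complement of $\mathcal T$. For some $c_0>0$,

$$
\|\mathcal J\Delta\|\ge2c_0\|\Delta\|\qquad\text{for all }\Delta\in\mathcal W. \tag{15}
$$

There is also an excursion whose vectors $g_k$ span $\mathbb R^{q(n+m)}$. To obtain it, steer to a large state along a full word, apply the probe of Lemma 4, and steer back to zero along a full word.

The nominal experiment begins with this excursion. It continues with the $D$ junctions (5), each truncated to $T$ copies of $w_-$ and of $w_+$. In junction $\nu$, the input of excursion $\nu$ is applied along $v$, and zero input elsewhere. Let $(x^\circ,u^\circ)$ be the resulting trajectory of $\Theta^\circ$ from rest, and put $g_k^\circ=g(p_k,x_k^\circ,u_k^\circ)$. This trajectory vanishes outside the excursions.

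The actual experiment uses the same schedule and inputs, except along the copies of $w_\pm$. Along a copy that starts at time $k$, it applies the nominal deadbeat input sequence

$$
-\mathcal R^\circ(w_\pm)^\dagger\,\Phi^\circ(w_\pm)\,z_k .
$$

*Boundedness and a first estimate.* For the plant $\Theta$, one copy of $w_\pm$ maps $x$ to a state of norm at most $C\rho\|x\|+C\rho$. For small $\rho$, the coefficient of $\|x\|$ is at most $1/2$. The number of time steps outside these copies does not depend on $T$. Hence

$$
\|x_k-x_k^\circ\|\le C\rho,\qquad\|u_k-u_k^\circ\|\le C\rho\qquad\text{for all }k. \tag{16}
$$

Let $\Theta'\in\Sigma_N$, with trajectory $x'$. Since $\|x'_k-x_k\|\le2\rho$, the bound (16) also holds for $x'$. On the first excursion, the regressor matrix of $(x',u)$ is within $C\rho$ of a fixed matrix of full row rank. Its product with $\Theta'-\Theta^\circ$ is $O(\rho)$. Thus $\|\Theta'-\Theta^\circ\|\le C\rho$.

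The map $(S,\Delta)\mapsto S\cdot(\Theta^\circ+\Delta)$, with $\Delta\in\mathcal W$, has a surjective derivative at $(I,0)$. It therefore has a smooth local right inverse, and

$$
\Theta=S\cdot(\Theta^\circ+\Delta),\qquad\Theta'=S'\cdot(\Theta^\circ+\Delta'),
$$

where $\Delta,\Delta'\in\mathcal W$ and $S-I$, $S'-I$, $\Delta$, $\Delta'$ are all $O(\rho)$.

*The exponential estimate.* Hold the recorded input $u$ fixed. For a plant $\Psi$ near $\Theta^\circ$, define the vector $\mathcal F(\Psi;u)$ with entries

$$
\mathcal F_\nu(\Psi;u)=\sum_{k\text{ in junction }\nu}\lambda^\nu_{k+1}(\Psi)^\top B_\Psi(p_k)u_k .
$$

Under the input $u$, the plants $\Theta^\circ+\Delta$ and $\Theta^\circ+\Delta'$ have the uniformly bounded trajectories $S^{-1}x$ and $S'^{-1}x'$. By (4) and Lemma 2,

$$
\|\mathcal F(\Theta^\circ+\Delta;u)\|+\|\mathcal F(\Theta^\circ+\Delta';u)\|\le C\mathrm e^{-cT}. \tag{17}
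$$

The nominal state vanishes at both ends of each junction. The sum $\sum_k\lambda^\nu_{k+1}(\Psi)^\top(x^\circ_{k+1}-A_\Psi(p_k)x_k^\circ)$ therefore telescopes to zero, and

$$
\mathcal F_\nu(\Psi;u^\circ)=\sum_k\lambda^\nu_{k+1}(\Psi)^\top(\Psi-\Theta^\circ)g_k^\circ .
$$

It follows that $\partial_\Psi\mathcal F(\Theta^\circ;u^\circ)=\mathcal J$. The derivative bounds of Lemma 2 are summable in $k$, and $\mathcal F$ is linear in $u$. Hence, uniformly in $T$,

$$
\|\partial_\Psi\mathcal F(\Psi;u)-\mathcal J\|\le C\big(\|\Psi-\Theta^\circ\|+\max_k\|u_k-u_k^\circ\|\big).
$$

On the segment from $\Theta^\circ+\Delta$ to $\Theta^\circ+\Delta'$, the right-hand side is at most $C\rho$.

Fix $\rho$ so small that this is at most $c_0$ and that $\|S'S^{-1}-I\|\le1/2$. Integration along the segment, with (15) and (17), gives $c_0\|\Delta'-\Delta\|\le C\mathrm e^{-cT}$. Therefore

$$
\|\Theta'-(S'S^{-1})\cdot\Theta\|=\|S'\cdot(\Delta'-\Delta)\|\le C\mathrm e^{-cT}.
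$$

The length $N$ is affine in $T$, which gives the second bound in (14). The first follows from (16), since $\rho=\delta$ is now a fixed constant. ∎

For a regular plant without a crossing, Theorem 1 shows that the two bounds in (14) cannot both hold for large $N$. The same criterion thus governs the problem with bounded signals.

**Remark 3 (Small process disturbances).** Suppose that (1) and the definition of $\Sigma_N$ also allow an additive state disturbance of norm at most $\delta_{\rm w}\le\delta$. In the normalization of the proof, all $O(\rho)$ estimates remain valid. Since the costates are summable, (4) acquires a term $O(\delta_{\rm w})$. After rescaling, the second bound in (14) becomes $C(\mathrm e^{-cN}+\delta_{\rm w}/\delta)$.

## 7 Controller synthesis at every noise level

Let $\mathbb P$ be a polytope. As in [1], consider $u=K(p)x$ with $K(p)=Y(p)P^{-1}$, where $P\succ0$ and $Y$ is affine. With $F(p)=\operatorname{col}(\bar p\otimes P,\bar p\otimes Y(p))$, we have $(A(p)+B(p)K(p))P=\Theta F(p)$. For weights $Q\succeq0$ and $R\succ0$, put $Z(p)=\operatorname{col}(Q^{1/2}P,R^{1/2}Y(p))$ and

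$$
\mathcal M(p;\Theta)=\begin{bmatrix}P&(\Theta F(p))^\top&Z(p)^\top&0\\ \Theta F(p)&P&0&I\\ Z(p)&0&\gamma I&0\\0&I&0&\gamma I\end{bmatrix}.
$$

If $\mathcal M(p;\Theta)\succ0$ on $\mathbb P$, the closed loop is quadratically stable, and the $\ell_2$-gain from an additive state disturbance to $\operatorname{col}(Q^{1/2}x,R^{1/2}u)$ is at most $\gamma$ [1, Lemma A.4]. For stabilization alone, retain only the leading $2\times2$ blocks here and in $L(p)$ below.

We use the full-block S-procedure [16] in the form applied in [1]. Write

$$
L(p)=\operatorname{blkdiag}(\bar p\otimes I_n,\bar p\otimes I_n,I)=L_{22}+L_{21}\Delta_pL_{12},\qquad\Delta_p=\operatorname{diag}(p)\otimes I_{2n},
$$

with the constant matrices $L_{ij}$ of [1]. Let $\mathrm{SDP}(\hat\Theta,r)$ be the problem of finding $P$, $Y$, $\tau$ and symmetric matrices $W$, $\Xi$ such that

$$
L(p)^\top WL(p)=\mathcal M(p;\hat\Theta)-r\tau I\quad\text{identically in }p, \tag{18}
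$$

$$
\begin{bmatrix}0&L_{12}\\ I&0\end{bmatrix}^\top\Xi\begin{bmatrix}0&L_{12}\\ I&0\end{bmatrix}\prec[L_{21}\ \ L_{22}]^\top W[L_{21}\ \ L_{22}],\qquad\Xi_{22}\prec0, \tag{19}
$$

and, at the vertices of $\mathbb P$,

$$
\operatorname{col}(I,\Delta_p)^\top\,\Xi\,\operatorname{col}(I,\Delta_p)\succeq0,\qquad\kappa\|\operatorname{col}(P,Y(p))\|\le\tau . \tag{20}
$$

Here $\Xi_{22}$ is the lower right block of $\Xi$. The size of this program does not depend on $N$. A solution of the noise-free program of [1, Theorem 3 or 6] gives a solution of $\mathrm{SDP}(\Theta,0)$, because its matrix $W$ satisfies (18) with $r=0$, up to the ordering of blocks.

**Theorem 4 (Recovery of the noise-free design).** *Let $\mathbb P$ be a polytope.*

1. *For any record with $r_N<\infty$, a solution of $\mathrm{SDP}(\hat\Theta,r_N)$ gives a controller that meets the specification for every plant in $\Sigma_N$.*
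2. *Let $\Theta$ be regular with a crossing, and let $\mathrm{SDP}(\Theta,0)$ be feasible. Under the universal experiment, for every $\delta>0$ and every admissible noise sequence, $\mathrm{SDP}(\hat\Theta,r_N)$ is feasible for all*

$$
N\ge C\log(2+\delta+\|x_0\|).
$$

*Here $C$ depends on the plant and the specification. Under the experiments of Theorem 2(2), the program is feasible for all sufficiently large $N$.*

*Proof.* Since $\Xi_{22}\prec0$, both inequalities in (20) extend from the vertices to $\mathbb P$. Evaluating (19) on $\operatorname{col}(\Delta_pL_{12}y,y)$ for $y\ne0$ shows that $L(p)^\top WL(p)\succ0$. Hence $\mathcal M(p;\hat\Theta)\succ r_N\tau I$. Also,

$$
\|F(p)\|=\|\bar p\|\,\|\operatorname{col}(P,Y(p))\|\le\tau .
$$

By Proposition 1, $\|\mathcal M(p;\Theta')-\mathcal M(p;\hat\Theta)\|\le r_N\tau$ for all $\Theta'\in\Sigma_N$. This proves claim 1.

For claim 2, fix a solution of $\mathrm{SDP}(\Theta,0)$. Since $\|\hat\Theta-\Theta\|\le r_N$, passing to $(\hat\Theta,r_N)$ changes the right-hand side of (18) by a multiple of $I$ and by a quadratic polynomial in the $(2,1)$ block and its transpose. This change can be written as $L(p)^\top W'L(p)$ with $\|W'\|\le Cr_N$.

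Replace $W$ by $W+W'$. Then (18) holds, (20) is unaffected, and the strict inequality (19) persists for small $r_N$. Theorem 2 completes the proof. ∎

Theorems 1 and 4 answer the control question of Section 2. Consider a regular, open-loop unstable plant with polytopic $\mathbb P$ for which the noise-free stabilization program is feasible. *Stabilization can be certified from inputs of norm at most one, at every noise level and for every noise sequence, if and only if the plant has a crossing.*

## 8 Examples

### 8.1 A scalar system

Let $x_{k+1}=p_kx_k+B(p_k)u_k$, where for simplicity only $B$ is unknown. Take $\mathbb P=[1/2,2]$. Apply $p=1/2$ and $u=0$ for $T$ steps, then $(u_0,p_0)=(1,1)$, and then $p=2$ for $T$ steps. Identity (4) reads

$$
B(1)+B(2)\sum_{k=1}^T2^{-k}u_k=2^{-T}(x_{T+1}-x_{-T}).
$$

With $u_1=\dots=u_T=0$, two measurements determine $B(1)$ to within $2^{1-T}\delta$. If instead $B(2)\ne0$ and feedback keeps the state bounded, the recorded inputs determine $B(1)/B(2)$ to within $O(2^{-T})$.

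Now take $\mathbb P=[3/2,2]$, so that there is no crossing. Adding a constant $\Delta$ to $B$ is explained by the state change

$$
e_k=-\Delta\sum_{i=k}^{N-1}\frac{u_i}{p_k\cdots p_i},
$$

which satisfies $|e_k|\le2|\Delta|$ when $|u_i|\le1$. The error floor persists although the state can grow exponentially. Instability alone therefore does not remove the noise.

### 8.2 The benchmark of [1]

The noisy example of [1] has $\mathbb P=[-1,1]^2$, $\mathcal B\ne0$ and $A(p)=A_0+0.53\,p_1\mathsf b\mathsf c^\top$, where

$$
A_0=\begin{bmatrix}0.8&-0.25&0&1\\1&0&0&0\\0&0&0.2&0.03\\0&0&1&0\end{bmatrix},\qquad 
\mathsf b=\begin{bmatrix}0\\0\\1\\0\end{bmatrix},\qquad 
\mathsf c=\begin{bmatrix}0.8\\-0.5\\0\\1\end{bmatrix}.
$$

The spectral radius of $A_0$ is $0.5$. Moreover, $\det(I-A(p))=0.3465-0.3975\,p_1$ is negative at $p_1=1$, so $A(p)$ then has a real eigenvalue above one. Thus there is a crossing.

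To verify Condition 1(a), let $\mathfrak h$ be the Lie algebra of the Zariski closure of the invertible transition matrices, as in Appendix A.1. It contains $A_0^{-1}\mathsf b\mathsf c^\top$ and its conjugates $D_k=A_0^{k-1}\mathsf b\mathsf c^\top A_0^{-k}$. Since $\mathsf c^\top A_0^{-1}\mathsf b=-100/3$, each $D_k$ is a nonzero multiple of a rank-one idempotent $\Pi$.

For $M\in\mathfrak h$, the matrix $\Pi M\Pi$ is a multiple of $\Pi$, and $\Pi M(I-\Pi)=\tfrac12(\operatorname{ad}_\Pi^2+\operatorname{ad}_\Pi)M$. Hence $\Pi M\in\mathfrak h$. In particular, $\mathfrak h$ contains

$$
D_kD_l=(\mathsf c^\top A_0^{l-k-1}\mathsf b)\,A_0^{k-1}\mathsf b\mathsf c^\top A_0^{-l}.
$$

For $t=1,\dots,7$, the numbers $\mathsf c^\top A_0^t\mathsf b$ are

$$
1,\quad1,\quad0.37,\quad0.016,\quad-0.0911,\quad-0.08006,\quad-0.042251,
$$

none of which is zero. The triple $(A_0,\mathsf b,\mathsf c^\top)$ is minimal, because its transfer function

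$$
\frac{\zeta^2-0.25}{(\zeta^2-0.8\zeta+0.25)(\zeta^2-0.2\zeta-0.03)}
$$

has no cancellation. The products $D_kD_l$ with $0\le k\le3$ and $5\le l\le8$ therefore span all $4\times4$ matrices, and the plant is regular.

Theorems 2 and 3 thus apply to this benchmark. Its noise-free stabilization program is reported feasible in [1]. Given that numerical result, Theorem 4 certifies a stabilizing controller at every noise bound. It also does so almost surely under the uniformly distributed excitation used in [1], once the record is long enough.

## 9 Conclusion

For almost every affine LPV plant with free scheduling and no process noise, the effect of bounded state measurement errors is decided by the Floquet multipliers. Without a crossing, the errors can imitate process disturbances and leave a floor. With a crossing, their effect decays exponentially with the experiment length. This holds at every noise level if the state may grow. Given a coarse model, it also holds at a sufficiently large fixed SNR with bounded signals, up to a change of coordinates.

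The constants are not explicit and may be poor, especially for the enumerated experiment. We have not given a convex algorithm for the bounded-signal estimate. Rate-limited scheduling, state-dependent scheduling and the null set of irregular plants remain to be treated.

## References

[1] C. Verhoek, R. Tóth and H. S. Abbas, "Direct data-driven state-feedback control of linear parameter-varying systems," arXiv:2211.17182.

[2] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[3] D. N. C. Tse, M. A. Dahleh and J. N. Tsitsiklis, "Optimal asymptotic identification under bounded disturbances," *IEEE Trans. Autom. Control*, vol. 38, 1993.

[4] A. Shakouri, H. J. van Waarde and M. K. Camlibel, "Experiment design for set-membership identification: From prior knowledge to universal inputs," arXiv:2607.00844.

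[5] A. Peregudin and N. T. Dinh, "Exact noise limits for bounded scalar stabilization experiments," arXiv:2609.39895.

[6] P. Hespanhol and A. Aswani, "Statistical consistency of set-membership estimator for linear systems," arXiv:1903.07552.

[7] J. Miller and M. Sznaier, "Data-driven gain scheduling control of linear parameter-varying systems using quadratic matrix inequalities," arXiv:2209.06251.

[8] A. Bisoffi, L. Li, C. De Persis and N. Monshizadeh, "Controller synthesis for input-state data with measurement errors," arXiv:2402.04157.

[9] J. Miller, T. Dai and M. Sznaier, "Superstabilizing control of discrete-time ARX models under error in variables," arXiv:2210.14893.

[10] K. J. Palmer, "Exponential dichotomies and transversal homoclinic points," *J. Differential Equations*, vol. 55, 1984.

[11] E. S. Hung, "Parameter estimation in chaotic systems," MIT Artificial Intelligence Laboratory, Tech. Rep. AITR-1541, 1995.

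[12] J. Bochi and N. Gourmelon, "Some characterizations of domination," *Math. Z.*, vol. 263, 2009.

[13] F. Kassel and R. Potrie, "Eigenvalue gaps for hyperbolic groups and semigroups," arXiv:2002.07015.

[14] H. Abels, G. A. Margulis and G. A. Soifer, "Semigroups containing proximal linear maps," *Israel J. Math.*, vol. 91, 1995.

[15] Y. Benoist, "Propriétés asymptotiques des groupes linéaires," *Geom. Funct. Anal.*, vol. 7, 1997.

[16] C. W. Scherer, "LPV control and full block multipliers," *Automatica*, vol. 37, 2001.

## Appendix A: Genericity and shadowing

### A.1 Proof of Lemma 1

We use two standard facts. The Zariski closure of a subsemigroup of $\mathrm{GL}_n(\mathbb C)$ is an algebraic group. A proper closed subgroup of the diagonal torus lies in the kernel of a nontrivial character.

Fix two distinct points of $\mathbb P$, and let $M_1,M_2$ be the values of $A$ at these points. The linear map $\Theta\mapsto(M_1,M_2)$ is onto, so it suffices to prove (a) for almost every pair.

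For almost every $M_1$, the eigenvalues $\zeta_i$ are nonzero and satisfy no relation $\prod_i\zeta_i^{a_i}=1$ with $0\ne a\in\mathbb Z^n$. Indeed, for each $a$, clear denominators and multiply over all permutations of the eigenvalues. This gives a polynomial equation in $M_1$ that fails for a diagonal matrix of distinct primes.

Fix such an $M_1$. Its eigenvalues are distinct, and we work in a complex eigenbasis. For almost every real $M_2$, the inverse exists and neither $M_2$ nor $M_2^{-1}$ has a zero entry in this basis.

The Zariski closure of the semigroup generated by $M_1$ and $M_2$ contains the diagonal torus. Its Lie algebra contains the diagonal matrices and $M_2E_{11}M_2^{-1}$, which has no zero entry. Here $E_{ij}$ are the standard basis matrices. The algebra is invariant under conjugation by the torus, so it is a sum of weight spaces and contains every $E_{ij}$. The closure is thus $\mathrm{GL}_n(\mathbb C)$, which proves (a).

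Condition (b) excludes a null set. For (c), each $\chi_i^\pm$ is semicontinuous, hence measurable, and is positively homogeneous of degree one in $\Theta$. The set $\{\chi_i^\pm=1\}$ meets each ray from the origin at most once. By integration in polar coordinates, it is null. ∎

### A.2 Proof of Lemma 3

*Step 1: From eigenvalues to singular values.* There is no crossing and no $\chi_i^\pm$ equals one. Hence there are $j\in\{0,\dots,n\}$ and $\eta>0$ such that

$$
\mu_j(\Phi(v))\ge\mathrm e^{\eta|v|},\qquad\mu_{j+1}(\Phi(v))\le\mathrm e^{-\eta|v|} \tag{21}
$$

for all nonempty words. Inequalities with index $0$ or $n+1$ are omitted.

For $i=1,\dots,n$, let $\Omega_i$ be an operator of norm one on $\wedge^i\mathbb R^n$. Minors of a given size are linearly independent polynomials, so

$$
M\mapsto\prod_{i=1}^n\operatorname{tr}\big((\wedge^iM)\,\Omega_i\big)
$$

is a nonzero polynomial. By Condition 1(a), it is nonzero at some $\Phi(w)$. By compactness, a finite set of words $w$ suffices for all tuples $(\Omega_i)$, with every factor at least $c$ in absolute value.

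Take $\Omega_i=\wedge^i\Phi(v)/\|\wedge^i\Phi(v)\|$, with an arbitrary choice if the denominator is zero. The modulus of a trace is at most the dimension times the spectral radius. For a word $w$ from the finite set, we therefore have

$$
c\,(\sigma_1\cdots\sigma_i)(\Phi(v))\le(\mu_1\cdots\mu_i)(\Phi(vw))\le C\,(\sigma_1\cdots\sigma_i)(\Phi(v))
$$

for all $i$. The middle term is positive for $i\le j$. Taking quotients and using (21) gives

$$
\sigma_j(\Phi(v))\ge c\,\mathrm e^{\eta|v|},\qquad\sigma_{j+1}(\Phi(v))\le C\mathrm e^{-\eta|v|}. \tag{22}
$$

If $j=0$, solve the equation forward from $e_0=0$. If $j=n$, solve it backward from $e_N=0$. In both cases (22) proves the lemma. Assume from now on that $0<j<n$. Extend the schedule arbitrarily to $\mathbb Z$, and extend $f$ by zero. All constants below are independent of the schedule.

*Step 2: Invariant subspaces.* Let $V_\ell(k)$ be the span of the last $n-j$ right singular vectors of $\Phi(k+\ell,k)$. By (22),

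$$
\operatorname{dist}(y,V_\ell(k))\le C\mathrm e^{-\eta\ell}\|\Phi(k+\ell,k)y\|\qquad\text{for all }y. \tag{23}
$$

A unit vector $y\in V_\ell(k)$ satisfies $\|\Phi(k+\ell,k)y\|\le C\mathrm e^{-\eta\ell}$. By (23), both $\operatorname{dist}(y,V_{\ell+1}(k))$ and $\operatorname{dist}(A(p_k)y,V_{\ell-1}(k+1))$ are then at most $C\mathrm e^{-2\eta\ell}$. Hence $V_\ell(k)$ converges, with error $C\mathrm e^{-2\eta\ell}$, to a subspace $E_k^{\rm s}$ such that $A(p_k)E_k^{\rm s}\subset E_{k+1}^{\rm s}$.

Apply the same argument to the transposes in reverse time, and take orthogonal complements. The span of the first $j$ left singular vectors of $\Phi(k,k-\ell)$ converges at the same rate to a subspace $E_k^{\rm u}$ such that $A(p_k)E_k^{\rm u}\subset E_{k+1}^{\rm u}$.

*Step 3: The subspaces are often transverse.* Let $t_k\in[0,1]$ be the absolute determinant of the orthogonal projection from $E_k^{\rm u}$ to $(E_k^{\rm s})^\perp$. Put $\omega(b,a)=\|\wedge^j\Phi(b,a)\|$.

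For a transition matrix $M$, the operator $\wedge^jM/\|\wedge^jM\|$ differs by $\sigma_{j+1}(M)/\sigma_j(M)$ from the rank-one operator formed by the exterior products of its first $j$ left and right singular vectors. Together with (22) and Step 2, this gives

$$
\omega(k+\ell,k-\ell)\le(t_k+C\mathrm e^{-2\eta\ell})\,\omega(k+\ell,k)\,\omega(k,k-\ell). \tag{24}
$$

Choose $\ell_0$ such that $C\mathrm e^{-2\eta\ell}\le\tfrac12\mathrm e^{-\eta\ell}$ for $\ell\ge\ell_0$. With $\alpha=\max_{\mathbb P}\|A(p)\|$, choose a positive integer $\nu$ such that $\nu\eta/2>j\log\alpha$. Put $L=2^\nu\ell_0$ and $t=\tfrac12\mathrm e^{-\eta L}$. Call a time $k$ *good* if $t_k\ge t$.

Suppose that an interval $[a,a+L]$ contains no good time. Bisect it $\nu$ times and apply (24) at each split. A level with half-length $\ell$ has $L/(2\ell)$ splits, each contributing a factor at most $\mathrm e^{-\eta\ell}$. Hence

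$$
\omega(a+L,a)\le\mathrm e^{-\nu\eta L/2}\alpha^{jL}<1 .
$$

This contradicts $\omega(a+L,a)\ge(\mu_1\cdots\mu_j)(\Phi(a+L,a))\ge1$. Thus every interval of length $L$ contains a good time.

*Step 4: The bounded solution.* At a good time, every singular value of the projection defining $t_k$ is at least $t$. Hence $\mathbb R^n=E_k^{\rm u}\oplus E_k^{\rm s}$, and both projections of this splitting have norm at most $1/t$.

Let $a<b$ be good times with $b-a\ge L'$, where $L'$ is a sufficiently large constant. For $y\in E_a^{\rm u}$, we have $\operatorname{dist}(y,V_{b-a}(a))\ge t\|y\|/2$. Inequality (23) then gives $\|\Phi(b,a)y\|\ge2\|y\|$.

Suppose that a unit vector $y'\in E_a^{\rm s}$ satisfied $\|\Phi(b,a)y'\|\ge1/2$. For $y\in E_a^{\rm u}$ and $s\in\mathbb R$, the splitting at $b$ would give

$$
\|\Phi(b,a)(y+sy')\|\ge t\max(2\|y\|,|s|/2)\ge\tfrac t4\|y+sy'\| .
$$

Then $\sigma_{j+1}(\Phi(b,a))\ge t/4$, which contradicts (22) for large $L'$. Thus $\Phi(b,a)$ contracts $E_a^{\rm s}$ by a factor of at least two, and it maps $E_a^{\rm u}$ bijectively onto $E_b^{\rm u}$ with expansion at least two.

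Choose good times $k_0<k_1<\dots<k_M$ with $k_0\le0$, $k_M\ge N$ and gaps in $[L',L'+L]$. At these times the equation reads

$$
e_{k_{i+1}}=\Phi(k_{i+1},k_i)e_{k_i}+\tilde f_i,\qquad\|\tilde f_i\|\le C\max_k\|f_k\| .
$$

Solve its stable component forward from zero at $k_0$, and its unstable component backward from zero at $k_M$. Both are bounded by geometric series with ratio $1/2$. Since the gaps are bounded, forward recursion at the intermediate times increases the bound only by a constant factor. ∎
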